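# On the Worst-Case Conditioning of Parameter Estimation-Based Observers for Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter estimation-based observer (PEBO) recovers the state of a plant from a bank of open-loop integrators and an estimate of one constant vector. Yi, Fang and Ortega recently showed that, for bounded and backward distinguishable plants, the required transformation can be injective while the integrators stay bounded. We determine how well conditioned it can be in the worst case. Our measure is the dynamic range: the spread of the transformed state, divided by the smallest gap it leaves between states at least a unit distance apart. We construct a smooth, time-periodic, single-output plant whose state is a Lipschitz function of the recent output. For this plant, every $C^1$ transformation to $n_z$ integrators has dynamic range at least $e^{T/(20n_z)}$ over $[0,T]$ for all large $T$. Conversely, every $n$-dimensional plant that is bounded, Lipschitz and distinguishable uniformly in time admits, for each $n_z\ge 2n+2$, a bounded design whose dynamic range grows with exponent $O(1/n_z)$. The worst-case exponent is therefore of order $1/n_z$, up to constants depending on the plant.

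**Keywords:** nonlinear system, observer design, parameter estimation-based observer (PEBO), fundamental limitations, spectral gap

## 1 Introduction

An observer has to run for as long as the plant does. Its internal variables should remain bounded, and the precision to which they must be known should not grow without limit. Recursive designs usually obtain these properties from contraction. In the Kazantzis–Kravaris–Luenberger (KKL) observer, for example, the output drives a stable linear filter that gradually discards old data (Andrieu and Praly, 2006; Bernard and Andrieu, 2019).

The PEBO of Ortega et al. (2015), later generalized by Ortega et al. (2021), replaces this filter by pure integrators and treats their unknown offset as a parameter. Open-loop integration is a recognized weak point of the method (Yi et al., 2019, R2). Proposition 6 of that paper also gives a controlled plant with no time-invariant PEBO transformation.

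Time-varying transformations are much more flexible. Yi, Fang and Ortega (2026), cited below as YFO, prove that an injective one exists under backward distinguishability and mild boundedness assumptions. They keep the integrators bounded by damping the output exponentially, and note in their Remark 4 that this weakens the response to new data. They do not quantify the loss. It is natural to hope that a nonlinear output injection, a different time profile or more integrators would remove it.

We show that in general none of these does, and we find the order of the best possible exponent.

- For one explicit $C^\infty$ periodic plant, every $C^1$ transformation to $n_z$ integrators has dynamic range at least $e^{T/(20n_z)}$ for large $T$ (Proposition 2 and Corollary 1). The plant satisfies Assumptions 1–4 of YFO uniformly in time.
- For the same plant, every PEBO with bounded integrators fails to converge for some solution and some *exponentially convergent* parameter estimate (Corollary 1).
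- Every plant satisfying the time-uniform Assumptions 1–2 below has, for each $n_z\ge2n+2$, a bounded design with exponent $O(1/n_z)$ (Proposition 3).

Our plant is neither analytic nor differentially observable at every instant, and no lower bound is claimed for those classes.

We know of no published quantitative lower bound for time-varying PEBO transformations. The closest results in spirit bound from below, by an entropy, the rate at which bits must be transmitted to an estimator (Savkin, 2006; Liberzon and Mitra, 2018). They do not give our bound, since an integrator may later subtract what it has added (see **D1**). The main step here is to show that this cancellation is impossible when a sensor reads two interacting parts of the state at different times.

The proof borrows three tools. These are the Fourier method for additive functionals of Markov chains (Nagaev, 1957; Dolgopyat and Sarig, 2023), the two-point motion used to study random mixing (see Blumenthal et al., 2023), and the expansion of toral shears (Margulis, 1973; Gabber and Galil, 1981). The upper bound adapts the random projection argument of Hunt and Kaloshin (1999).

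*Organization.* Section 2 formulates the problem. Section 3 proves the lower bound and Section 4 the upper bound. Section 5 discusses their scope, Section 6 gives an explicit design, and Section 7 concludes.

*Notation.* We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\mathbf e_j$ for canonical basis vectors. The solution equal to $x$ at time $t$ has value $X(x,t;s)$ at time $s$. The torus $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ carries its uniform probability measure $\mu$. The norm of $L^2(\mu\otimes\mu)$ is $\|\cdot\|$.

## 2 Problem Formulation

The plant is
$$\dot x=f(x,t),\qquad y=h(x),\tag{1}$$
where $x\in\mathbb R^n$, $y\in\mathbb R^p$, and $f,h$ are smooth.

**Assumption 1** (*Boundedness and regularity*). There is a bounded, open, forward invariant set $\mathcal X$, and trajectories through points of $\mathcal X\times[0,\infty)$ exist on all of $[0,\infty)$. On $\mathcal X$, the map $h$ is Lipschitz, and $f$ is bounded and $\lambda$-Lipschitz in $x$, uniformly in $t$.

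From now on, a *solution* is a trajectory with $x(0)\in\mathcal X$.

**Assumption 2** (*Uniform distinguishability*). There is $t_\star>0$ with the following property. For every $\varepsilon>0$ there is $\alpha>0$ such that, for all solutions $x_a,x_b$ and all $t\ge t_\star$,
$$|x_a(t)-x_b(t)|\ge\varepsilon\quad\Longrightarrow\quad\max_{s\in[t-t_\star,t]}|y_a(s)-y_b(s)|_\infty\ge\alpha .$$

These are time-uniform versions of Assumptions 1–3 of YFO. For periodic or autonomous plants, Assumption 2 follows by compactness from finite-horizon backward distinguishability on $\operatorname{cl}(\mathcal X)$.

### 2.1 Background Material on PEBO

A *transformation of order $n_z$* consists of a $C^1$ map $\phi:\mathcal X\times[0,\infty)\to\mathbb R^{n_z}$ and a continuous map $\beta$ such that
$$\frac{\partial\phi}{\partial t}(x,t)+\frac{\partial\phi}{\partial x}(x,t)f(x,t)=\beta(h(x),t).\tag{2}$$
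A complex coordinate counts as two real ones. The dynamic extension $\dot\zeta=\beta(y,t)$ satisfies $\phi(x(t),t)=\zeta(t)+\theta$ for a constant vector $\theta$. If $\phi(\cdot,t)$ has a left inverse $\phi^{\mathtt L}(\cdot,t)$, an estimate $\hat\theta$ yields
$$\hat x(t)=\phi^{\mathtt L}\big(\zeta(t)+\hat\theta(t),t\big).\tag{3}$$

The transformations of YFO have the form
$$\phi(x,t)=\int_0^t\beta\big(h(X(x,t;s)),s\big)\,ds,\tag{4}$$
which solves (2) for every $C^1$ map $\beta$ and has $\phi(\cdot,0)=0$. We do not assume this form unless we say so. We also place no bound on the size of $\beta$ or on its modulus of continuity.

### 2.2 Summary of the problem setting

For two solutions put $\Delta\phi(t):=\phi(x_a(t),t)-\phi(x_b(t),t)$.

**Definition 1.** The *range* over $\mathcal U\subseteq\mathcal X$ and the *margin* at resolution $\varepsilon$ are
$$R_{\mathcal U}(T):=\sup\big\{|\Delta\phi(t)|_\infty:\ t\in[0,T],\ x_a(0),x_b(0)\in\mathcal U\big\},$$
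$$d_\varepsilon(t):=\inf\big\{|\Delta\phi(t)|_\infty:\ |x_a(t)-x_b(t)|\ge\varepsilon\big\}.$$
Given a settling time $t_\phi\ge0$ chosen by the designer, the *dynamic range* for $T\ge t_\phi$ is
$$\kappa_\varepsilon(T):=\frac{R_{\mathcal X}(T)}{\inf_{t\in[t_\phi,T]}d_\varepsilon(t)}.$$
It is $+\infty$ if the denominator vanishes. ◁

The margin is the tolerance of (3) to parameter errors. If $d_\varepsilon(t)<\delta$, some error smaller than $\delta$ in $\hat\theta$ causes an error of at least $\varepsilon$ in $\hat x$. The dynamic range is unchanged when $\phi$ is multiplied by a nonzero constant. Fixed-point registers that cover the range and resolve the margin use about $n_z\log_2\kappa_\varepsilon(T)$ bits.

**Problem 1.** Find the slowest growth of $\kappa_\varepsilon(T)$, as a function of $T$ and $n_z$, that can be guaranteed under Assumptions 1–2.

## 3 A Lower Bound for All Transformations

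### 3.1 The Plant

In each period the plant shows its coordinates to the sensor one at a time, and then applies a fixed map. We describe the map first.

Let the matrices
$$M_0=\begin{bmatrix}1&2\\0&1\end{bmatrix},\qquad M_1=M_0^{-1},\qquad M_2=M_0^\top,\qquad M_3=M_1^\top$$
act on $\mathbb T^2$. Each is a bijection preserving $\mu$. Let $\iota:\mathbb T^2\to\mathbb R^4$ list the cosine and sine of each angle, and put
$$\mathcal C:=\Big\{\sum_{j\ge0}w_j5^{-j}:\ w_j\in\{0,1,2,3\}\Big\},\qquad \mathcal K_0:=\iota(\mathbb T^2)\times\mathcal C\times\mathcal C\subset\mathbb R^6 .$$
A point $u\in\mathcal C$ with leading digit $w_0$ lies in $[w_0,w_0+\frac34]$. Define
$$g\big(\iota(q),u,v\big):=\big(\iota(M_{w_0}q),\ 5(u-w_0),\ w_0+v/5\big),\qquad w_0=\lfloor u\rfloor .\tag{5}$$
Under iteration of $g$, the successive digits of $u$ select the shears applied to $q$.

The map $g$ is a bijection of $\mathcal K_0$, since $w_0$ can be read from the last coordinate of the image. It agrees with a polynomial map on each of the four disjoint slabs $u\in[j,j+\frac34]$. The same holds for $g^{-1}$ with slabs in $v$. A partition of unity therefore gives $C^\infty$ maps $G,G^-:\mathbb R^6\to\mathbb R^6$ extending $g$ and $g^{-1}$.

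Write $x=\operatorname{col}(x_0,\dots,x_{12})=\operatorname{col}(x_0,\eta_1,\eta_2)$ with $\eta_1,\eta_2\in\mathbb R^6$. Let $\chi$ be a smooth function equal to $1$ for $|x|\le8$ and to $0$ for $|x|\ge9$. Define
$$\begin{aligned}
f_j(x)&=2\pi(x_j\mathbf e_0-x_0\mathbf e_j),\qquad j=1,\dots,12,\\
f_{13}(x)&=\chi(x)\operatorname{col}\big(0,0,G(\eta_1)\big),\\
f_{14}(x)&=\chi(x)\operatorname{col}\big(0,-G^-(\eta_2),0\big),\\
f_{15}(x)&=\tfrac\pi2\operatorname{col}(0,\eta_2,-\eta_1).
\end{aligned}$$
The last three fields carry out the reversible overwriting scheme of Bennett (1973).

Divide each interval $[k,k+1]$ into fifteen equal *slots*. Let $b_j\ge0$ be smooth and $1$-periodic, supported in the interior of slot $j$, with integral one over a period. The plant is
$$\dot x=\sum_{j=1}^{15}b_j(t)f_j(x),\qquad y=x_0,\qquad \mathcal X=\{x\in\mathbb R^{13}:|x|<10\}.\tag{6}$$
We also set $\mathcal K:=\{0\}\times\mathcal K_0\times\{0\}$ and $t_k:=k+\frac45$, the end of slot 12.

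**Proposition 1.** The plant (6) has the following properties.

(i) It satisfies Assumptions 1–2 with $t_\star=2$. More precisely, if $\lambda$ is a Lipschitz constant of its vector field, then
$$|x_a(t)-x_b(t)|\le\sqrt{13}\,e^{2\lambda}\max_{s\in[t-2,t]}|y_a(s)-y_b(s)|,\qquad t\ge2.\tag{7}$$
The same inequality holds for the variational system along any solution.

(ii) If $x(0)=\operatorname{col}(0,a,0)\in\mathcal K$, then $x(t_k)=x(k)=\operatorname{col}(0,g^k(a),0)$ for all integers $k\ge0$.

(iii) In that case write $g^k(a)=(\iota(q_k),u_k,v_k)$. During slots 1–4 of $[k,k+1]$, the output depends only on $q_k$ and $t$. During the other slots it depends only on $u_k$, $v_k$ and $t$.

*Proof.* The vector field is globally Lipschitz in $x$, and it is tangent to spheres where $|x|\ge9$. So $\mathcal X$ is invariant in both time directions, and Assumption 1 holds.

Let $B_j(t):=\int_{\lfloor t\rfloor}^tb_j$. Slot $j\le12$ performs one full rotation of the $(x_0,x_j)$-plane. It thus begins and ends at $x(k)$, and during it
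$$y(t)=x_0(k)\cos2\pi B_j(t)+x_j(k)\sin2\pi B_j(t).\tag{8}$$
Hence $x_0(k)=y(k)$, and $x_j(k)$ is the output at an instant when $B_j=\frac14$. Every interval $[t-2,t]$ with $t\ge2$ contains some $[k,k+1]$, so Grönwall's inequality gives (7). Differentiating (8) with respect to the initial state gives the variational statement in the same way.

For $a\in\mathcal K_0$, slots 13, 14 and 15 act as
$$(0,a,0)\mapsto(0,a,g(a))\mapsto(0,0,g(a))\mapsto(0,g(a),0).$$
Here we use $|a|^2\le2+2(15/4)^2<32$ on $\mathcal K_0$, which keeps the whole path in the region where $\chi=1$. This proves (ii). Statement (iii) follows from (8) and the fact that $y=0$ in slots 7–15. □

By (i), the plant is both backward and infinitesimally distinguishable in the sense of YFO.

### 3.2 Sums Along the Shear Dynamics

Call a pair $(q,q')\in\mathbb T^2\times\mathbb T^2$ *far* if its first angles differ by more than $\pi/3$ on the circle. A far pair has $|\iota(q)-\iota(q')|>1$. The remaining pairs form a set $\mathcal N$ with $(\mu\otimes\mu)(\mathcal N)=\frac13$.

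**Lemma 1.** Let $U\subseteq\mathbb T^2$ be open and nonempty, and let $F_0,\dots,F_N:\mathbb T^2\to\mathbb R^m$ be continuous. For $q\in\mathbb T^2$ and $w=(w_0,\dots,w_{N-1})\in\{0,1,2,3\}^N$, put
$$q_0=q,\qquad q_{k+1}=M_{w_k}q_k,\qquad S_k(q,w)=\sum_{j=0}^kF_j(q_j).$$
Let $\delta>0$ and $R\ge0$. Suppose that for all $q,q'\in U$ and all $w$:

(a) $|S_k(q,w)-S_k(q',w)|_\infty\ge\delta$ whenever $k<N$ and $(q_k,q_k')$ is far;

(b) $|S_N(q,w)-S_N(q',w)|_\infty\le R$.

Then
$$(2+R/\delta)^m\ge\mu(U)\,e^{0.058N}.\tag{9}$$

*Proof.* We define a quantity $V_k$ that (a) forces to decay geometrically and that (b) bounds from below.

1) *Definition of $V_k$.* Take $w$ uniformly at random. For fixed $w$, the map $q\mapsto q_k$ is a bijection preserving $\mu$. For $\xi\in\mathbb R^m$ we may therefore define a function $\psi^\xi_{k,w}$ on $\mathbb T^2$ by
$$\psi^\xi_{k,w}(q_k):=\mathbf 1_U(q)\,e^{i\xi^\top S_k(q,w)}.$$
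Put
$$\rho_k^\xi(r,r'):=\mathbb E_w\Big[\psi^\xi_{k,w}(r)\,\overline{\psi^\xi_{k,w}(r')}\Big],\qquad c_k^\xi:=\iint\rho^\xi_k\,d\mu\,d\mu=\mathbb E_w\Big|\int\psi^\xi_{k,w}\,d\mu\Big|^2 .$$
In particular, $0\le c^\xi_k\le\|\rho^\xi_k\|$.

Now let $\xi$ be random, with independent coordinates of Fejér density $s\mapsto(1-\cos\delta s)/(\pi\delta s^2)$. Its characteristic function is
$$\Lambda(z):=\mathbb E_\xi\, e^{i\xi^\top z}=\prod_{l=1}^m\max\{0,\,1-|z_l|/\delta\}.$$
Define $V_k:=\mathbb E_\xi\|\rho_k^\xi\|$. Since $|\rho_0^\xi|=\mathbf 1_{U\times U}$, we have $V_0=\mu(U)$.

2) *One step of the dynamics.* Consider the operator
$$(P\rho)(r,r'):=\frac14\sum_{j=0}^3\rho(M_jr,M_jr').\tag{10}$$
By definition,
$$\psi^\xi_{k+1,w}(r)=e^{i\xi^\top F_{k+1}(r)}\,\psi^\xi_{k,w}(M_{w_k}^{-1}r).$$
The function $\psi_{k,w}^\xi$ depends only on $w_0,\dots,w_{k-1}$, and the set of four matrices is closed under inversion. Hence
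$$\rho^\xi_{k+1}(r,r')=e^{i\xi^\top(F_{k+1}(r)-F_{k+1}(r'))}\,(P\rho_k^\xi)(r,r').$$
The first factor has modulus one, so $\|\rho^\xi_{k+1}\|=\|P\rho^\xi_k\|$ whatever $F_{k+1}$ is.

The operator $P$ fixes constants and preserves integrals. By Lemma 2 in Appendix B, its norm on functions of zero mean is at most $\sigma:=\sqrt3/2$. Therefore
$$\|\rho^\xi_{k+1}\|^2\le\sigma^2\|\rho_k^\xi\|^2+(1-\sigma^2)(c_k^\xi)^2\le\big(\sigma\|\rho_k^\xi\|+(1-\sigma)c_k^\xi\big)^2,$$
where the second inequality uses $0\le c_k^\xi\le\|\rho_k^\xi\|$. Taking square roots and averaging over $\xi$ gives
$$V_{k+1}\le\sigma V_k+(1-\sigma)\,\mathbb E_\xi c_k^\xi.\tag{11}$$

3) *Use of* (a). Let $k<N$. For given $r,r'$ and $w$, let $q,q'$ be the points with $q_k=r$ and $q_k'=r'$. By Fubini's theorem,
$$\mathbb E_\xi\,\rho_k^\xi(r,r')=\mathbb E_w\Big[\mathbf 1_U(q)\mathbf 1_U(q')\,\Lambda\big(S_k(q,w)-S_k(q',w)\big)\Big].$$
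By (a), this vanishes whenever $(r,r')$ is far. The Cauchy–Schwarz inequality then gives
$$\mathbb E_\xi c_k^\xi=\mathbb E_\xi\iint_{\mathcal N}\rho_k^\xi\,d\mu\,d\mu\le\frac{V_k}{\sqrt3}.$$
Since $\sigma+(1-\sigma)/\sqrt3<0.9434<e^{-0.058}$, iterating (11) yields
$$V_N\le\mu(U)\,e^{-0.058N}.\tag{12}$$

4) *Use of* (b). We have
$$V_N\ge\mathbb E_\xi c_N^\xi=\mathbb E_w\iint_{U\times U}\Lambda\big(S_N(q,w)-S_N(q',w)\big)\,d\mu(q)\,d\mu(q').$$
The number $\Lambda(z-z')$ is the probability that $z$ and $z'$ lie in the same cell of a cubic grid of side $\delta$, translated uniformly at random.

Fix $w$ and the grid. By (b), the set $S_N(U,w)$ meets at most $J:=(2+R/\delta)^m$ cells. Their preimages partition $U$. By the Cauchy–Schwarz inequality, the squares of the measures of these preimages sum to at least $\mu(U)^2/J$. Averaging over the grid and $w$ gives $V_N\ge\mu(U)^2/J$. Together with (12), this proves (9). □

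### 3.3 Main Result

**Proposition 2.** Let $(\phi,\beta)$ be any transformation of order $n_z$ for the plant (6).

(i) Let $\mathcal U$ be a nonempty relatively open subset of $\mathcal K$, and let $c>0$. For every sufficiently large $T$, there are an instant $t_k\in[T/10,T]$ and two solutions starting in $\mathcal U$ such that
$$|x_a(t_k)-x_b(t_k)|>1,\qquad |\Delta\phi(t_k)|_\infty<c\,\big(1+R_{\mathcal U}(T)\big)\,e^{-T/(20n_z)}.\tag{13}$$

(ii) If $\phi(\cdot,0)=0$, as in (4), then for every $T\ge t_\phi$,
$$n_z\log_2\big(2+\kappa_1(T)\big)\ge\frac{T-t_\phi-3}{12}.\tag{14}$$

*Proof.* 1) *Reduction to Lemma 1.* Fix $u^*,v^*\in\mathcal C$, a nonempty open set $U_0\subseteq\mathbb T^2$, and integers $k_0,N\ge0$.

For $w\in\{0,1,2,3\}^N$, define $u(w)\in\mathcal C$ by its digits: first the leading $k_0$ digits of $u^*$, then $w$, then zeros. We have $|u(w)-u^*|\le4\cdot5^{-k_0}$. Consider the solutions with
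$$x(0)=\operatorname{col}\big(0,\iota(q),u(w),v^*,0\big),\qquad q\in U_0 .\tag{15}$$
Integrating (2) along such a solution and using Proposition 1(iii), we obtain
$$\phi(x(t_k),t_k)=\phi(x(0),0)+\sum_{j=0}^kH_j(q_j)+E_k(w).\tag{16}$$
Here $H_j(q_j)$ is the integral of $\beta(y(t),t)$ over slots 1–4 of $[j,j+1]$. The function $H_j$ is continuous and does not depend on $w$. The term $E_k(w)$ collects the other slots and does not depend on $q$.

Let $L>0$ be a Lipschitz constant of $\phi(\cdot,0)$ on the closed ball of radius 8. Let $\phi_*(q)$ be the value of $\phi(\cdot,0)$ at the point (15) with $u(w)$ replaced by $u^*$. Then
$$|\phi(x(0),0)-\phi_*(q)|_\infty\le4L5^{-k_0}.$$

The first $k_0$ shears do not depend on $w$. Thus $q_0,\dots,q_{k_0}$ are fixed continuous functions of $r:=q_{k_0}$, and $r$ ranges over an open set $U$ with $\mu(U)=\mu(U_0)$. Define
$$F_0(r):=\phi_*(q_0)+\sum_{j=0}^{k_0}H_j(q_j),\qquad F_j:=H_{k_0+j}\quad(1\le j\le N),$$
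and let $S_k$ be the corresponding sums of Lemma 1.

For two solutions (15) with the same $w$, the last term of (16) cancels. Hence, for $0\le k\le N$,
$$\big|\Delta\phi(t_{k_0+k})-\big(S_k(r,w)-S_k(r',w)\big)\big|_\infty\le e_0:=8L5^{-k_0}.\tag{17}$$
Moreover, if the pair $(r_k,r_k')$ is far, the two states at time $t_{k_0+k}$ are more than one unit apart, by Proposition 1(ii).

2) *Proof of* (i). Choose $u^*,v^*$ and $U_0$ so that the points (15) lie in $\mathcal U$ whenever $k_0$ is large. Take
$$k_0=\lceil T/10\rceil,\qquad N=\lfloor T\rfloor-1-k_0\ge0.9T-3 .$$
All the instants in (17) then lie in $[T/10,T]$. Condition (b) of Lemma 1 holds with $R=R_{\mathcal U}(T)+e_0$, which is finite because $\mathcal K$ is compact.

Let $D:=(\mu(U_0)e^{0.058N})^{1/n_z}$ and $\delta:=3R/D$. For large $T$ we have $D>3$, so $2+R/\delta<D$. Thus (9) fails, and so (a) must fail. By (17), there are two solutions and an instant at which the states are more than one unit apart and
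$$|\Delta\phi|_\infty<\delta+e_0\le\frac{3R_{\mathcal U}(T)}{D}+2e_0 .$$
Both $0.9\times0.058$ and $(\ln5)/10$ exceed $1/20$. Hence $1/D$ and $e_0$ are both $o(e^{-T/(20n_z)})$, and (13) follows.

3) *Proof of* (ii). Now (17) holds with $e_0=0$. Take $U_0=\mathbb T^2$, $k_0=\lceil t_\phi\rceil$ and $N=\lfloor T\rfloor-1-k_0\ge T-t_\phi-3$. If $N<0$ or $\kappa_1(T)=\infty$, there is nothing to prove. Otherwise Lemma 1 applies with $R=R_{\mathcal X}(T)$ and $\delta=\inf_{[t_\phi,T]}d_1$. Since $0.058/\ln2>1/12$, we obtain (14). □

**Corollary 1.** Let $(\phi,\beta)$ be any transformation of order $n_z$ for the plant (6), with any settling time.

(i) For all sufficiently large $T$, we have $\kappa_1(T)\ge e^{T/(20n_z)}$.

(ii) Suppose that $\zeta$ is bounded along each solution and that $\phi(\cdot,t)$ has a left inverse for all large $t$. Then there are a solution $x$ and a smooth signal $\hat\theta$ such that
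$$|\hat\theta(t)-\theta|_\infty\le2e^{-t/(20n_z)}\quad\text{for all }t\ge0,$$
while the estimate (3) satisfies $\limsup_{t\to\infty}|\hat x(t)-x(t)|\ge1$.

The proof is given in Appendix A.

### 3.4 Remarks

**R1** In the original PEBO the left inverse may also use the current output. This does not help, because both solutions in (13) have output zero at $t_k$. Nor does it help to know the initial state to a fixed accuracy, since $\mathcal U$ may be arbitrarily small.

**R2** Remark 2 of YFO deduces $\hat x-x\to0$ from $\hat\theta\to\theta$ and continuity of $\phi^{\mathtt L}$ in $z$. That deduction needs the continuity to be uniform in time. By Corollary 1(ii), no bounded design for (6) has this property.

**R3** There is an autonomous version with $n=15$ and $p=3$. Adjoin a planar harmonic oscillator of period one, evolving in an annulus. Let its phase replace $t$ in the $b_j$, and add its state to the output. Assumptions 1–2 still hold. Fixing the initial state of the oscillator turns any transformation for this plant into one for (6), with no larger range and no smaller margin. So Corollary 1(i) holds for it too.

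**R4** Proposition 3 of YFO assumes that, at one instant $t_c$, the output and finitely many of its derivatives form an injective immersion of the state. Adding this hypothesis does not remove the obstruction.

To see this, take a skew-symmetric $13\times13$ matrix $\Omega$ with eigenvalues $2\pi il$, $|l|\le6$. After an orthogonal change of basis, the pair $(\mathbf e_0^\top,\Omega)$ is observable. Replace the dynamics during one arbitrarily late period by $\dot x=b(t)\Omega x$. Here $b$ is a bump supported in that period, with integral one, and constant and nonzero near $t_c$.

At $t_c$, the output and its first twelve derivatives are an invertible linear function of the state. The flow over the modified period is the identity, and Assumption 2 holds with $t_\star=3$. Applying Proposition 2(i) from the end of that period gives Corollary 1(i) again, since the time shift is absorbed in $c$.

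## 4 A Bounded Design with Matching Exponent

The order $1/n_z$ can be attained under Assumptions 1–2 alone, by a design that is bounded and linear in the output.

**Proposition 3.** Let the plant (1) satisfy Assumptions 1–2, and let
$$n_z\ge2n+2,\qquad\gamma>\frac{2n\lambda}{n_z-2n-1}.$$
There is a $C^1$ function $W:[0,\infty)\to\mathbb R^{n_z\times p}$ for which the transformation (4) with $\beta(y,t)=W(t)y$ has the following properties.

(i) The increment $\zeta(t)-\zeta(0)$ is bounded, uniformly in $t$ and in the solution.

(ii) For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $d_\varepsilon(t)\ge c_\varepsilon e^{-\gamma t}$ for all $t\ge t_\star$.

In particular, $\phi(\cdot,t)$ is injective on the reachable set $X(\mathcal X,0;t)$ for $t\ge t_\star$. With $t_\phi=t_\star$, we have $\kappa_\varepsilon(T)=O(e^{\gamma T})$.

*Proof.* Let $\varphi\ge0$ be a smooth function supported in $(0,1)$, with integral one. Let $W_{r,j}\in\mathbb R^{n_z\times p}$, for integers $r,j\ge0$, have independent entries that are uniform on $[-1,1]$. Put
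$$W(t):=\sum_{r\ge0}\sum_{j\ge0}\frac{4^{-r}}{(1+j2^{-r})^2}\,\varphi(2^rt-j)\,W_{r,j}.$$
For each $r$ and $t$, at most one $j$ contributes, and for it $1+j2^{-r}\ge\max\{1,t\}$. The series and its derivative therefore converge uniformly. The entries of $W(t)$ are bounded by a deterministic multiple of $(1+t)^{-2}$. Since $h$ is bounded on $\mathcal X$, (i) holds for every realization.

We show that (ii) holds almost surely. Fix $\varepsilon>0$. Below, $C$ denotes deterministic constants depending only on the plant, $\varphi$, $n_z$, $\gamma$ and $\varepsilon$.

1) *One pair at one instant.* Fix $t\ge t_\star$ and two solutions with $|x_a(t)-x_b(t)|\ge\varepsilon/2$. Let $\alpha$ be given by Assumption 2 at resolution $\varepsilon/2$.

The outputs are Lipschitz in time, uniformly over all solutions. Hence some component of $y_a-y_b$, say the $l$-th, has modulus at least $\alpha/2$ and constant sign on a dyadic interval
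$$[j2^{-r},(j+1)2^{-r}]\subseteq[t-t_\star,t].$$
The level $r$ can be chosen to depend only on $\varepsilon$.

Condition on all random entries except the $l$-th column of $W_{r,j}$. Then $\Delta\phi(t)$ is a fixed vector plus a scalar multiple of this column. The scalar has modulus at least $8^{-r}(1+t)^{-2}\alpha/2$. It follows that, for every $\delta>0$,
$$\Pr\big[|\Delta\phi(t)|_\infty\le\delta\big]\le C\,\delta^{n_z}(1+t)^{2n_z}.\tag{18}$$

2) *All pairs at all instants.* For integers $N\ge1$ and a small $c\in(0,1)$, put
$$I_N=[t_\star+N-1,\,t_\star+N],\qquad\delta_N=ce^{-\gamma N}.$$
Choose a net of initial states in $\mathcal X$ with mesh $\delta_Ne^{-\lambda(t_\star+N)}$ and at most $C(e^{\lambda N}/\delta_N)^n$ points. Choose a net in $I_N$ with mesh $\delta_N$ and at most $C/\delta_N$ points.

Moving $x(0)$ and $t\in I_N$ to nearest net points changes $x(t)$ by at most $C\delta_N$, by Grönwall's inequality and the boundedness of $f$. It also changes $\phi(x(t),t)$ by at most $C\delta_N$, because $W$ is bounded and integrable and $h$ is Lipschitz.

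Suppose $d_\varepsilon(t)<\delta_N$ for some $t\in I_N$. If $c$ is small enough, independently of $N$, there are then two net solutions and a net instant with state distance at least $\varepsilon/2$ and $|\Delta\phi|_\infty\le C\delta_N$. By (18) and a union bound, the probability that such net points exist for some $N$ is at most
$$C\sum_{N\ge1}N^{2n_z}e^{2n\lambda N}\delta_N^{\,n_z-2n-1}\le C\,c^{\,n_z-2n-1}.$$
The series converges by the choice of $\gamma$.

This bound tends to zero with $c$. So, almost surely, some $c>0$ gives $d_\varepsilon(t)\ge ce^{-\gamma(t+1)}$ for all $t\ge t_\star$. Intersecting these events over $\varepsilon=1,\frac12,\frac13,\dots$ proves (ii). □

Combining the two bounds answers Problem 1. For the plant (6) and every $n_z\ge28$,
$$\frac1{20\,n_z}\ \le\ \inf_{(\phi,\beta),\,t_\phi}\ \limsup_{T\to\infty}\frac{\ln\kappa_1(T)}{T}\ \le\ \frac{26\lambda}{n_z-27}.$$

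## 5 Discussion

**D1** Complicated dynamics alone do not imply the lower bound. Keep the vector field of (6), but measure the whole state. Then $\phi(x,t)=x$ and $\beta(y,t)=f(y,t)$ solve (2) with constant dynamic range. In (6), the signal $\beta(y,t)$ never depends on the angles $q_k$ and on the digit selecting the next shear at the same time. Lemma 1 shows that this prevents it from cancelling its earlier contributions.

**D2** Consider the more general canonical form $\dot z=A(t)z+\beta(y,t)$. Suppose that its fundamental matrix and the inverse of that matrix are bounded, as for skew-symmetric $A$. Multiplying $z$ by this inverse gives pure integrators and changes range and margin by bounded factors. The exponent is thus at least $1/(20n_z)$ for these forms too. Contracting filters, and matrices $A$ depending on $y$, are not covered.

**D3** YFO suggest periodic reinitialization as a way to mitigate the loss of sensitivity. For (6), inequality (14) limits the time between resets. A design of the form (4) with a budget of $B=n_z\log_2(2+\kappa_1)$ bits can run for at most $12B+t_\phi+3$ time units. Resetting does work, since each period determines the state through thirteen output samples.

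**D4** Corollary 1(ii) concerns the reconstruction rule (3). It does not say that a particular parameter estimator fails, and an exactly known $\theta$ gives the exact state. It says that a convergence rate for $\hat\theta$ can guarantee convergence of $\hat x$ only if it is fast enough.

Proposition 3 supplies the converse. Choose $\hat x(t)$ in the reachable set so as to minimize $|\phi(\hat x,t)-\zeta-\hat\theta|_\infty$ up to an error $e^{-2\gamma t}$. If $\hat\theta-\theta=o(e^{-\gamma t})$, then $\phi(\hat x,t)-\phi(x,t)=o(e^{-\gamma t})$, and hence $\hat x-x\to0$.

## 6 Example

We give an explicit design for (6) that matches (14) uniformly in $T$ and $n_z$. Define the smooth periodic vector
$$\ell(t):=2\operatorname{col}\big(b_1\cos2\pi B_1,\ b_1\sin2\pi B_1,\ \dots,\ b_{12}\sin2\pi B_{12}\big)\in\mathbb R^{13}.$$
By (8), $\int_k^{k+1}\ell(t)y(t)\,dt=x(k)$. Each component of a partial integral over this period has modulus at most 20.

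For $n_z\ge39$, put
$$K=\lfloor n_z/13\rfloor-1\ge\max\{2,\,n_z/26\},\qquad\varepsilon_0=e^{-2\lambda}/\sqrt{13},\qquad Q=1+40/\varepsilon_0 .$$
Use $K+1$ banks of thirteen integrators, all starting from zero, and leave any remaining integrators idle.

One bank integrates $\ell y$ during the first period only. It stores $x(0)$, which makes $\phi(\cdot,t)$ injective for $t\ge1$. The other banks take turns. During $[k,k+1]$, bank number $k\bmod K$ integrates $Q^{\lfloor k/K\rfloor}\ell y$.

Suppose two states are at least one unit apart at a time $t\in[k+1,k+2)$. Then $|x_a(k)-x_b(k)|_\infty\ge\varepsilon_0$. Bank $k\bmod K$ is idle at time $t$, and its latest entry dominates the earlier ones:
$$|\Delta\phi(t)|_\infty\ge Q^{\lfloor k/K\rfloor}\Big(\varepsilon_0-\frac{20}{Q-1}\Big)\ge\frac{\varepsilon_0}2 .$$
Summing a geometric series gives $R_{\mathcal X}(T)\le80\,Q^{T/K}$. With $t_\phi=1$, therefore,
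$$\kappa_1(T)\le\frac{160}{\varepsilon_0}\,Q^{26T/n_z}.$$

Together with (14), this determines the optimum over designs of the form (4) with $t_\phi=1$. For all $T\ge1$ and $n_z\ge39$, the infimum of $\ln(2+\kappa_1(T))$ lies between two fixed positive multiples of $1+T/n_z$. In particular, keeping a sufficiently large fixed dynamic range over $[0,T]$ takes a number of integrators proportional to $T$.

## 7 Conclusion

The existence theorem for injective PEBO transformations cannot be strengthened to give uniform, or even subexponential, conditioning under its present hypotheses. For one smooth and uniformly observable plant, every $C^1$ design loses precision exponentially. Additional integrators reduce the exponent in inverse proportion to their number, and this order is attainable for all plants satisfying Assumptions 1–2. Two questions are not settled here.

**P1** The constants in the two bounds differ. We do not know whether the factor $n$ in Proposition 3 is necessary, or whether the sharp constant is an entropy of the plant together with its sensor.

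**P2** The decomposition (16) uses the commutativity of addition. The proof therefore does not extend to PEBOs on noncommutative matrix Lie groups, which might avoid the loss.

## Appendix A. Proof of Corollary 1

(i) If $R_{\mathcal X}$ vanishes identically, or if $R_{\mathcal X}(T)=\infty$, then $\kappa_1(T)=\infty$. Otherwise, by monotonicity, there is $R_0>0$ with $R_{\mathcal X}(T)\ge R_0$ for all large $T$. Apply Proposition 2(i) with $\mathcal U=\mathcal K$ and $c=R_0/(1+R_0)$. Then $c(1+R_{\mathcal K}(T))\le R_{\mathcal X}(T)$, and $T/10\ge t_\phi$ for large $T$. Hence
$$\inf_{t\in[t_\phi,T]}d_1(t)\le R_{\mathcal X}(T)\,e^{-T/(20n_z)}.$$

(ii) The closed sets
$$\Big\{x(0)\in\mathcal K:\ \sup_{t\ge0}|\phi(x(t),t)|_\infty\le l\Big\},\qquad l\in\mathbb N,$$
cover the compact set $\mathcal K$. By Baire's theorem, one of them contains a nonempty relatively open set $\mathcal U_0$. For that $l$, we have $R_{\mathcal U_0}(T)\le2l$ for all $T$.

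For $J\in\mathbb N$, let $\mathcal G_J$ be the set of $x_a(0)\in\mathcal U_0$ for which there exist $k\ge J$ and $x_b(0)\in\mathcal K$ with
$$|x_a(t_k)-x_b(t_k)|>1,\qquad|\Delta\phi(t_k)|_\infty<e^{-t_k/(20n_z)}.\tag{19}$$
This set is open by continuity. It is dense in $\mathcal U_0$: apply Proposition 2(i) to any nonempty open subset of $\mathcal U_0$, with $c=1/(1+2l)$ and $T$ large, and use $t_k\le T$.

By Baire's theorem again, some $x_a(0)$ belongs to every $\mathcal G_J$. For this solution, (19) holds for infinitely many $k$, with partners $x_b$ depending on $k$.

Around each of these instants $t_k$, subtract from $\theta$ the vector $\Delta\phi(t_k)$ multiplied by a smooth bump. Take the bump with values in $[0,1]$, equal to one at $t_k$ and supported in $[t_k-\frac14,t_k+\frac14]$. The supports are disjoint, so the resulting signal $\hat\theta$ is smooth and satisfies the stated bound. At each of these instants,
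$$\zeta(t_k)+\hat\theta(t_k)=\phi(x_b(t_k),t_k).$$
For large $k$, therefore, $\hat x(t_k)=x_b(t_k)$, which is more than one unit from $x_a(t_k)$. □

## Appendix B. An auxiliary lemma

The following estimate is classical in substance. Its constant is that of Kesten (1959) for the free group on two generators. The proof follows the weighting argument for Margulis graphs in Hoory et al. (2006, Section 8).

**Lemma 2.** The operator (10) satisfies $\|P\rho\|\le\frac{\sqrt3}2\|\rho\|$ for every $\rho\in L^2(\mu\otimes\mu)$ of zero mean.

*Proof.* The set $\{M_0,\dots,M_3\}$ is closed under inversion and transposition. Hence $P$ is self-adjoint. On the Fourier coefficients $\hat\rho(\nu)$, indexed by $\nu=(k,k')\in(\mathbb Z^2\times\mathbb Z^2)\setminus\{0\}$, it averages over the four neighbors $M_j\nu:=(M_jk,M_jk')$.

Define the height of $\nu$ as $|k|_\infty$ if $k\ne0$, and as $|k'|_\infty$ otherwise. The images of a nonzero vector $(a,b)\in\mathbb Z^2$ under the four matrices are $(a\pm2b,b)$ and $(a,b\pm2a)$. There are two cases.

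- If $ab\ne0$ and $|a|\ne|b|$, three images have larger maximum norm and one has smaller.
- If $ab=0$ or $|a|=|b|$, two images have larger maximum norm and two have the same.

The same alternatives hold for the heights of the neighbors of $\nu$.

Let $\omega(\nu,\nu')$ be $1/\sqrt3$, $1$ or $\sqrt3$ according as $\nu'$ is higher than, level with or lower than $\nu$. Then $\omega(\nu,\nu')\,\omega(\nu',\nu)=1$, so
$$2|\hat\rho(\nu)\hat\rho(\nu')|\le\omega(\nu,\nu')|\hat\rho(\nu)|^2+\omega(\nu',\nu)|\hat\rho(\nu')|^2 .$$
Sum this over all $\nu$ and $\nu'=M_j\nu$, using closure under inversion once more. We obtain
$$|\langle P\rho,\rho\rangle|\le\frac14\sum_\nu|\hat\rho(\nu)|^2\sum_{j=0}^3\omega(\nu,M_j\nu)\le\frac14\max\Big\{2\sqrt3,\ 2+\frac2{\sqrt3}\Big\}\|\rho\|^2=\frac{\sqrt3}2\|\rho\|^2 .$$
Since $P$ is self-adjoint and preserves the functions of zero mean, the claim follows. □
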